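# CONTINUOUS LIMIT LAWS FOR SUMS OF I.I.D. RANDOM VARIABLES IN AN ARBITRARY MONOTONE SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be the sum of $n$ independent, identically distributed, nondegenerate real random variables. We prove that some fixed monotone function $g(S_n)$ can be centered and normed so as to converge to a law without atoms if and only if the summands are attracted to a stable law or have slowly varying, balanced tails. No moment, symmetry or smoothness condition is imposed.

We also list all these limit laws. In particular, if a fixed monotone function of $S_n$ is asymptotically normal, then so is $S_n$.

## 1. Introduction. Notation. Statement of the problem.

Let $\xi,\xi_1,\xi_2,\dots$ be independent, identically distributed, nondegenerate real random variables. Put $S_n=\xi_1+\dots+\xi_n$ and
$$T_+(x)=\mathbf P(\xi>x),\qquad T_-(x)=\mathbf P(\xi<-x),\qquad T=T_++T_-.$$
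We call the tails *superheavy and balanced* if
$$T\text{ is positive and slowly varying},\qquad T_+(x)/T(x)\to p\in[0,1]\quad(x\to\infty).\tag{1.1}$$

Ostrovsky and Sirota [8] estimate the tails of $S_n/b(n)$ uniformly in $n$, where $b(n)$ is a natural norming sequence. For superheavy tails they leave the exact norming open [8, Section 6]. In that case no linear norming works (see Section 8), and the scale itself has to be changed. Darling [4] showed that the largest summand dominates the sum when $T$ is slowly varying. Under (1.1) this gives
$$g_0(S_n)/n\Rightarrow Z_0=\varepsilon/\mathcal E,\qquad g_0(x)=\operatorname{sign}(x)/T(|x|).\tag{1.2}$$
Here $\mathcal E$ is standard exponential, and $\varepsilon=\pm1$ is independent of it with $\mathbf P(\varepsilon=1)=p$.

Both (1.2) and the stable limit theorem, including the central limit theorem, have the form
$$\frac{g(S_n)-a_n}{b_n}\Rightarrow Y,\tag{1.3}$$
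where $g:\mathbb R\to\mathbb R$ is nondecreasing, $b_n>0$, and $Y$ has a *continuous* distribution function $H$. These requirements are always understood to be part of (1.3).

**We determine all distributions of $\xi$ for which a limit theorem (1.3) exists.**

**Theorem 1.1.** *There exist $g,a_n,b_n,Y$ satisfying (1.3) if and only if one of the following holds:*

*(i) $\xi$ belongs to the domain of attraction of a nondegenerate stable law of index $\alpha\in(0,2]$;*

*(ii) $\xi$ satisfies (1.1).*

Two laws are of the same *type* if an increasing affine map carries one to the other. Put $e_\theta(x)=(e^{\theta x}-1)/\theta$ and $e_0(x)=x$.

**Theorem 1.2.** *Under (1.3), $Y$ is of the type of one of the variables below. In case (i), $Z$ is a stable variable of the attracting type. In case (ii), $Z=Z_0$.*

**A.** *$e_\theta(Z)$, $\theta\in\mathbb R$, where $Z$ is stable of index $\alpha\in[1,2]$.*

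**B.** *$Z_+^\theta-cZ_-^\theta$, $\theta,c>0$, where $Z$ is strictly stable or $Z_0$, and takes both signs.*

**C.** *$\operatorname{sign}(Z)\,e_\theta(\log|Z|)$, $\theta\in\mathbb R$, where $Z$ is strictly stable or $Z_0$, and has constant sign.*

*Each of these laws occurs for some $\xi$ and $g$.*

**Corollary 1.3.** *If (1.3) holds with normal $Y$, then $\xi$ belongs to the domain of attraction of the normal law.*

The case $g(x)=x$ is the classical theory of Lévy, Khintchine, Gnedenko and Doeblin [6]. For Darling's theorem see also Nagaev and Vakhtel [7]. When $\xi\ge0$, $a_n=0$ and $b_n=n$, the necessity in Theorem 1.1 is essentially the converse part of the Darling–Kac theorem [5], by renewal duality. The end of the proof of Proposition 4.2 adapts its idea.

Balkema [1] studied monotone images of sequences that are already known to converge in type. The powers, exponentials and logarithms in Theorem 1.2 are familiar from his work. Our task is to prove that this convergence is forced, and to show that (ii) is the only exception.

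Nonlinear norming of maxima was developed by Pancheva [9]. A note from Zolotarev's seminar [15] cites both [4] and [9]; we have not been able to consult its text. For random norming by Student's denominator, the corresponding converse theorem is due to Chistyakov and Götze [3].

The proof attaches to $\xi$ a family of Lévy processes that may have jumps of infinite size (Section 2). Condition (1.3) forces the marginals of each process into one location-scale family, after a change of variable. Sections 3 and 4 treat dominating drift and increasing processes. Sections 5 and 6 lead to alternatives (i) and (ii). Section 7 completes the proofs, and Section 8 contains remarks.

Positive constants $C,c$ may change from line to line. We write $Q(\eta;x)=\sup_a\mathbf P(a\le\eta\le a+x)$ and $(l,r)=\{y:0<H(y)<1\}$.

## 2. Auxiliary facts. Limit points.

Let $X$ be a Lévy process with Gaussian variance $\sigma^2$ and Lévy measure $\nu$. We use the following known results.

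**(F1)** [10, Chapter III] $Q(X_t;x)\le Ct^{-1/2}\big(\sigma^2/x^2+\int\min(1,u^2/x^2)\,\nu(du)\big)^{-1/2}$.

**(F2)** [11, Theorems 24.10, 27.4] If $\sigma>0$ or $\nu$ is infinite, then $X_t$ has no atoms. Its support is then $\mathbb R$, unless $X$ has bounded variation and jumps of one sign. In that case the support is a half-line with endpoint $dt$, where $d$ is the drift. Suppose moreover that, for some $\delta>0$ and all small $x$,
$$D(x):=x^{-2}\Big(\sigma^2+\int_{|u|\le x}u^2\,\nu(du)\Big)\ge x^{-\delta}.\tag{2.1}$$
Then Fourier inversion gives a jointly continuous density $q_t(x)$, bounded in $x$, with $\sup_xq_t(x)\to0$ as $t\to\infty$. It is positive in the interior of the support [12].

**(F3)** (Stone's ratio limit theorem [13].) If $X_1$ has a density that is positive near $0$, there is $\lambda'\in\mathbb R$ such that, for all bounded nondegenerate intervals $J,J'$,
$$\frac{\mathbf P(X_n\in J)}{\mathbf P(X_n\in J')}\to\frac{\int_Je^{\lambda'x}dx}{\int_{J'}e^{\lambda'x}dx}.$$

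**(F4)** [14, Chapter 2] The left tail of a stable variable $Z$ with density $h$ is either *heavy*, meaning $h(-z)\sim cz^{-1-\alpha}$, or *light*.

- If it is light and $\alpha<1$, the support is a half-line. With its endpoint placed at $0$, we have $-\log\mathbf P(Z\le x)\sim cx^{-\alpha/(1-\alpha)}$ as $x\downarrow0$.
- If it is light and $\alpha\ge1$, then $h(-z)\sim e^{-\varphi(z)}$, where $\varphi$ is eventually increasing and convex, and $\varphi''/\varphi'^2\to0$. Moreover $\varphi(z)\sim cz^{\alpha/(\alpha-1)}$ for $\alpha>1$, and $\varphi(z)\sim ce^{c'z}$ for $\alpha=1$.

The same holds on the right. Only normal laws have two light tails.

*In Sections 2–6 we assume (1.3) and $\mathbf E\xi^2=\infty$.* The replacement of $\xi,g(x),Y$ by $-\xi,-g(-x),-Y$ is called *reflection*. We also change $Y$ within its type when convenient.

Let $\chi(u)=\max(-1,\min(u,1))$ and
$$\Psi(x)=\mathbf E\min(1,\xi^2/x^2),\qquad M(x)=\mathbf E\chi(\xi/x)=\frac1x\int_0^x(T_+-T_-)\,du.$$
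The function $\Psi\ge T$ decreases continuously to $0$, and $x^2\Psi(x)$ increases to $\infty$. Since $|M(x)|\le K/x+\sqrt{\Psi(x)T(K)}$ for every $K$, we have $M^2=o(\Psi)$.

For large $s$ define $x(s)$ by $s\Psi(x(s))=1$. Let $S(s)=S_{N(s)}$, where $N$ is an independent Poisson process of rate one. Truncation, Chebyshev's inequality and (F1) give
$$\mathbf P(|S(s)-sxM(x)|>x)\le2s\Psi(x),\qquad Q(S(s);x)\le C(s\Psi(x))^{-1/2}.\tag{2.2}$$
The first bound also holds for $S_m$, with $s=m$. Put $A_sy=(y-a_{[s]})/b_{[s]}$.

**Lemma 2.1.** *As $s\to\infty$, we have $A_sg(S(s))\Rightarrow Y$ and*
$$\sup_x|\mathbf P(S(s)\le x)-H(A_sg(x))|\to0.\tag{2.3}$$

**Proof.** For $S_{[s]}$ in place of $S(s)$, both assertions follow from (1.3), monotonicity of $g$ and continuity of $H$.

Fix $L$ and take $x=x(s/L)$. We have $N(s)-[s]=O_P(\sqrt s)$, while $\sqrt s\,\Psi(x)\to0$ and $\sqrt s\,M(x)\to0$. Hence $|S(s)-S_{[s]}|\le2x$ with probability tending to one. By (2.2), the two distribution functions differ by at most $CL^{-1/2}+o(1)$. Let $L\to\infty$. $\square$

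Consider the probability measures
$$\pi_x(du)=\min(1,u^2)\,\mathbf P(\xi/x\in du)/\Psi(x)$$
on the compact line $[-\infty,\infty]$. They depend continuously on $x$. A *limit point* is a weak limit $\pi=\lim\pi_{c_k}$ with $c_k\to\infty$. We pass to subsequences of $c_k$ freely.

Put $s_k=1/\Psi(c_k)$, $\sigma^2=\pi\{0\}$, $\kappa_\pm=\pi\{\pm\infty\}$ and $\kappa=\kappa_++\kappa_-$. Let $\nu=\pi/\min(1,u^2)$ on $\mathbb R\setminus\{0\}$. Then
$$\Psi_\pi(x):=\lim s_k\Psi(xc_k)=\sigma^2/x^2+\int\min(1,u^2/x^2)\,\nu(du)+\kappa.$$
We call $\pi$ *regular* if (2.1) holds. Directly from the definitions,
$$D(x)\ge(x'/x)^2\big(\Psi_\pi(x')-\Psi_\pi(x)\big),\qquad x'<x.\tag{2.4}$$

We may assume $R_k:=s_kM(c_k)\to R\in[-\infty,\infty]$. Put $d_k=0$ if $R$ is finite, and $d_k=R_k$ otherwise. Choose $L_k\to\infty$ so slowly that $s_kT_\pm(L_kc_k)\to\kappa_\pm$. Call a jump *large* if its modulus exceeds $L_kc_k$, and write
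$$U_t^k:=S(ts_k)/c_k-td_k=X_t^k+V_t^k,$$
where $V^k$ collects the large jumps. The two terms are independent.

By convergence of characteristic exponents, $X_t^k\Rightarrow X_t$, where $X$ is a Lévy process with characteristics $\sigma^2,\nu$. Along a subsequence, the sum of $j$ large jumps divided by $c_k$ has a limit law $\omega_j$ on $[-\infty,\infty]$. Therefore
$$V_t^k\Rightarrow V_t,\qquad \operatorname{Law}(V_t)=e^{-\kappa t}\sum_{j\ge0}\frac{(\kappa t)^j}{j!}\,\omega_j,\qquad\omega_0=\delta_0.$$
If $\kappa_+\kappa_-=0$, the only finite value of $V_t$ is $0$, and it has probability $e^{-\kappa t}$. Otherwise large jumps may cancel, and we must allow other finite values.

Suppose $\kappa_+>0$, and let $c_kw_k$ be a median of the positive large jumps. Prescribing one such jump, or sufficiently many, gives for every $K$
$$\liminf\mathbf P(L_k/2<U_t^k\le2w_k)\ge\tfrac12\kappa_+te^{-\kappa t},\qquad\liminf\mathbf P(U_t^k>Kw_k)>0.\tag{2.5}$$

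Now let $R$ be finite. By Helly's theorem we may assume that
$$\gamma(x)=\lim A_{s_k}g(c_kx)\in[-\infty,\infty]$$
exists for every $x$. When the following limits exist as increasing affine maps, we write
$$B_t=\lim A_{ts_k}A_{s_k}^{-1},\qquad B_ty=\frac{y-a(t)}{b(t)},\qquad m_t=\operatorname{Law}(a(t)+b(t)Y).$$
Then $B_1$ is the identity, and $m_t$ is the limit law of $A_{s_k}g(S(ts_k))$. By (2.3),
$$F_t(x):=\lim\mathbf P(S(ts_k)\le c_kx)=H(B_t\gamma(x)).\tag{2.6}$$
The function $F_t$ agrees with $\mathbf P(X_t+V_t\le x)$ wherever the latter is continuous.

**Lemma 2.2.** *Let $R$ be finite.*

*(a) If $\sigma>0$ or $\nu$ is infinite, the maps $B_t$ exist and are continuous in $t>0$.*

*(b) Whenever the $B_t$ exist, $m_t(I)\to0$ as $t\to\infty$ for every compact interval $I\subset(l,r)$.*

**Proof.** (a) By (F2), the functions $\mathbf P(X_t+V_t\le x)$ and $\mathbf P(X_1+V_1\le x)$ are continuous, and they increase strictly on a common half-line. Only countably many level sets of $H$ are not single points. So there are two points $x_1,x_2$ in that half-line at which both functions avoid these exceptional levels.

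By (2.3), the two sequences $A_{s_k}g(c_kx_i)$ have distinct finite limits, and so do the two sequences $A_{ts_k}g(c_kx_i)$. This gives $B_t$. Continuity at $t$ follows from (2.6) at the same two points.

(b) By (2.2), $S(s_k)$ lies in an interval $J_k$ of length $2x(Ls_k)$ with probability at least $1-2/L$. For large fixed $L$ and large $k$, (2.3) shows that $J_k$ contains the preimage of $I$ under $A_{s_k}g$. Thus $m_t(I)\le C(L/t)^{1/2}$ by (2.2). $\square$

## 3. The case of dominating drift.

We need a classical functional equation. Let $\gamma:\mathbb R\to\mathbb R$ be nondecreasing, and strictly increasing on an open half-line $\Delta$. Suppose that for each $v\in\mathbb R$ there is an increasing affine map $C^v$ with
$$\gamma(x)=C^v\gamma(x+v)\quad\text{for all but countably many }x\in\Delta.\tag{3.1}$$
Then $\gamma$ is an increasing affine image of some $e_\theta$. Indeed, (3.1) transfers continuity, and then differentiability, from one point to all points. The ratio $\gamma'(x+v)/\gamma'(x)$ depends only on $v$, so $\gamma'$ is an exponential function.

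**Lemma 3.1.** *Let $R=\pm\infty$, and let $\sigma>0$ or $\nu$ be infinite. Then $\kappa=0$, and for each $t$ the variable $Y$ has the type of $e_{\theta(t)}(X_t)$ for some $\theta(t)$. If $X_t$ has support $\mathbb R$, then $X$ is stable.*

**Proof.** Fix $t$ and put $F(x)=\mathbf P(X_t+V_t\le x)$. Changing the time from $ts_k$ to $(t+v/R_k)s_k$ changes $S/c_k$ by $v+o_P(1)$. As in Lemma 2.2(a), we obtain limits
$$\gamma(x)=\lim A_{ts_k}g(c_k(tR_k+x)),\qquad C^v=\lim A_{(t+v/R_k)s_k}A_{ts_k}^{-1},$$
and they satisfy
$$F(x-v)=H(C^v\gamma(x)).\tag{3.2}$$
In particular $\gamma$ is finite everywhere.

Suppose $\kappa_+>0$. Then $p_1=F(+\infty)\in(0,1)$, and $y_1=\gamma(+\infty)$ is finite. Along a subsequence, $U_t^k/w_k$ has a limit law on $[-\infty,\infty]$. Take a continuity point $K>2$ of this law and put
$$p_2=\lim\mathbf P(U_t^k\le Kw_k),\qquad y_2=\lim A_{ts_k}g(c_k(tR_k+Kw_k)).$$
By (2.5), $p_1<p_2<1$. Neither level is affected by a bounded shift of $U_t^k$, so $H(C^vy_i)=p_i$ for all $v$. Hence the slopes of the $C^v$ are bounded. Since $\gamma(+\infty)$ is finite and $H$ is uniformly continuous,
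$$F(x)-F(x')=H(C^v\gamma(x+v))-H(C^v\gamma(x'+v))\to0\qquad(v\to\infty).$$
This is impossible, because $F$ is not constant. So $\kappa_+=0$, and $\kappa_-=0$ by reflection.

Now (3.2) implies (3.1), and $Y$ has the law of $\gamma(X_t)$. This gives the second assertion. If $X_t$ has support $\mathbb R$, it has the type of $Y$, of $\log(Y-l)$ or of $-\log(r-Y)$, and the support of $Y$ decides which. Thus all $X_t$ have the same type, and $X$ is stable. $\square$

**Lemma 3.2.** *If $M/\Psi$ is unbounded at infinity, then $Y$ has form A. This applies in particular if some limit point has $R=\pm\infty$, or has finite $R$ and a process $X$ of bounded variation with drift $d\ne0$.*

**Proof.** Choose $c_k\to\infty$ such that $|M|/\Psi$ attains its maximum over $[1,c_k]$ at $c_k$, and these maxima tend to infinity. For fixed $0<x<1$,
$$|M(c_k)-xM(xc_k)|\le T(xc_k)\le x^{-2}\Psi(c_k)=o(|M(c_k)|).$$
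Maximality therefore gives $\Psi_\pi(x)\ge1/x$. Hence $X$ has unbounded variation. By Lemma 3.1 it is stable, necessarily of index at least $1$, and $Y$ has form A.

For the last assertion, note that in the bounded variation case $\lim_ks_kxM(xc_k)\to d$ and $x\Psi_\pi(x)\to0$ as $x\downarrow0$. $\square$

We shall use the following observation twice. Let $X^0$ be a subordinator without drift that satisfies (2.1). Then
$$\mathbf P(X_1^0\le x)\le e\,\mathbf Ee^{-X_1^0/x}\le\exp(1-cx^{-\delta})$$
for small $x$. Suppose that $Z$ is stable of index at least $1$ and
$$\mathbf P(X_1^0\le x)=C\,\mathbf P\big(e^Z\le(c+o(1))x\big),\qquad x\downarrow0.\tag{3.3}$$
Then (F4) forces $Z$ to have index $1$ and a light left tail. Consequently $\mathbf P(e^Z>y)\sim c/\log y$.

**Proposition 3.3.** *If $\pi$ is regular and $R=\pm\infty$, then $\kappa=0$, $X$ is stable, and $Y$ has form A with $Z$ of the type of $X_1$.*

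**Proof.** By the two lemmas, it remains to exclude a half-line support. After reflection, suppose that $X_t^0=X_t-dt$ is a subordinator without drift.

By Lemma 3.1, $Y$ is bounded below. By Lemma 3.2 we may therefore take $Y=e^Z$, with $Z$ stable of index at least $1$. Lemma 3.1 now says that each $X_t^0$ is distributed as a multiple of $Y$ or of $\log(1+\vartheta Y)$ for some $\vartheta>0$.

In particular (3.3) holds, and (F4) gives $-\log\mathbf P(X_1^0\le x)\sim cx^{-c'}$. By de Bruijn's Tauberian theorem [2, Theorem 4.12.9], this implies
$$-\log\mathbf Ee^{-\lambda X_1^0}\sim C\lambda^{\alpha'}\quad(\lambda\to\infty),\qquad\alpha'=\frac{c'}{1+c'}\in(0,1).$$
Hence $t^{-1/\alpha'}X_t^0$ converges to a positive $\alpha'$-stable law as $t\downarrow0$.

On the other hand, the only possible limit types of the $X_t^0$ are those of $Y$, $\log(1+\vartheta Y)$ and $\log Y$. Their right tails vary regularly with index $0$ or $-1$. This is a contradiction. $\square$

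## 4. The one-sided case.

**Lemma 4.1.** *Let $R$ be finite, let $X$ be a nonzero subordinator without drift, and let $\mathbf P(S(ts_k)\le0)\to0$ for every $t$. Suppose that the $B_t$ exist, are continuous in $t$, and fix $l$. Then*
$$F_t(x)=\widetilde H(\tau(x)-\beta(t)),\qquad t,x>0.\tag{4.1}$$
*Here $\widetilde H$ is the distribution function of $Y$, $\log(Y-l)$ or $-\log(r-Y)$, and $0<\widetilde H<1$. The function $\tau$ is $\gamma$ in the same coordinate, $\beta$ is continuous, and $\beta(t)\to\infty$ as $t\to\infty$.*

**Proof.** We first show that the $B_t$ fix $r$. Suppose $H(B_{t'}y)=1$ for one $t'$, and put $x_k=\sup\{x:A_{s_k}g(c_kx)\le y\}$. Then $\mathbf P(U_{t'}^k>x_k)\to0$. Since $X_{t'}$ is unbounded, $x_k\to\infty$, and hence $\mathbf P(V_{t'}^k>2x_k)\to0$.

The hypothesis gives $\kappa_-=0$. If $\kappa_+>0$, any prescribed number of positive large jumps occurs with probability bounded away from zero. So each large jump must be $o_P(c_kx_k)$. Whether or not $\kappa_+>0$, it follows that $U_t^k/x_k\to0$ in probability for every $t$. Thus $H(B_ty)=1$ for every $t$, and the $B_t$ fix $r$.

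If both $l$ and $r$ were finite, every $B_t$ would be the identity, contrary to Lemma 2.2(b). If exactly one is finite, the $B_t$ are dilations about it, and the logarithm turns them into translations.

If both are infinite, we use that the increments of $S$ are positive with probability tending to one. The quantiles $a(t)+b(t)H^{-1}(u)$ are then nondecreasing in $t$ for every $u$, which forces $b(t)$ to be constant. This proves (4.1). Finally $\beta(t)\to\infty$, because $F_t(x)\to0$. $\square$

**Proposition 4.2.** *Let $R$ be finite and $\kappa_-=0$. Let $X$ be a subordinator without drift, with $\nu$ infinite. Then $\kappa=0$, $X$ is strictly stable, and $Y$ has form C with $Z=X_1$.*

**Proof.** Here $F_t(x)=e^{-\kappa t}\mathbf P(X_t\le x)$. For $x>0$ this function is continuous, increases strictly in $x$, and decreases strictly in $t$ from $1$ to $0$. Also $F_t(0+)=0$, so $B_t\gamma(0+)=l$ for all $t$. Thus Lemma 4.1 applies.

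It follows from (4.1) that $\beta$ is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$. It also follows that $\widetilde H$ and $\tau$ are continuous and strictly increasing, with $\tau(0+)=-\infty$.

*Step 1: a lower-tail estimate.* Put
$$\Phi(\lambda)=\kappa+\int(1-e^{-\lambda u})\,\nu(du),\qquad W(t,x)=\sup_{\lambda>0}\,(t\Phi(\lambda)-\lambda x).$$
We claim that for fixed $t<t'$ and all small $x$,
$$W(t,x)\le-\log F_t(x)\le W(t',x).\tag{4.2}$$
The first inequality is Chernoff's. For the second, choose $\lambda$ with $t'\Phi'(\lambda)=x$. Then $W':=W(t',x)=t'(\Phi-\lambda\Phi')$, which tends to infinity as $x\downarrow0$.

Under the probability law $e^{t\Phi(\lambda)-\lambda v}dF_t(v)$, the variable $v$ has mean $(t/t')x$. The variance of $\lambda v$ is $t\int(\lambda u)^2e^{-\lambda u}\nu(du)\le2W'$. By the inequalities of Markov and Chebyshev, the event
$$\{v\le x,\ \lambda v\ge t\lambda\Phi'-C\sqrt{W'}\}$$
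has probability at least $c$ under this law. Therefore
$$F_t(x)\ge c\exp\big(-(t/t')W'-C\sqrt{W'}\big)\ge e^{-W'}.$$

*Step 2: $\beta$ is a logarithm.* Fix $\rho>0$ and $z\in\mathbb R$. Let $x_1,x_2\downarrow0$ with $\tau(x_1)-\tau(x_2)=z$. For any $t_1,t_2$ with $\beta(t_1)-\beta(t_2)=z$, we have $F_{t_1}(x_1)=F_{t_2}(x_2)$.

Take $t_1'<t_1$ and $t_2'>t_2$. Since $W(\rho t,\rho x)=\rho W(t,x)$, (4.2) gives, for small $x_1,x_2$,
$$-\log F_{\rho t_1'}(\rho x_1)\le\rho W(t_1,x_1)\le\rho W(t_2',x_2)\le-\log F_{\rho t_2'}(\rho x_2).$$
Combining this with (4.1) and with the symmetric inequality, we get
$$\tau(\rho x_1)-\tau(\rho x_2)\to\beta(\rho t_1)-\beta(\rho t_2).$$
The left side does not involve $t_1,t_2$. Hence the increments of the homeomorphism $v\mapsto\beta(\rho\beta^{-1}(v))$ depend only on the increments of $v$, and this map is affine. For $\rho\ne1$ it has no fixed point, so it is a translation. Thus $\beta$ is a positive multiple of $\log t$. After rescaling we may take $\beta(t)=\log t$.

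*Step 3: identification of $\Phi$.* Let $\widetilde Y$ have distribution function $\widetilde H$ and be independent of $\mathcal E$. Then
$$e^{-t\Phi(\lambda)}=\mathbf EF_t(\mathcal E/\lambda)=\mathbf P\big(\tau(\mathcal E/\lambda)-\widetilde Y\ge\log t\big).$$
So $\tau(\mathcal E/\lambda)+\log\Phi(\lambda)-\widetilde Y$ has the law of $\log\mathcal E$, whose characteristic function $\Gamma(1+iv)$ has no zeros. The law of $\tau(\mathcal E/\lambda)+\log\Phi(\lambda)$ is therefore independent of $\lambda$. By monotonicity,
$$\tau(x/\lambda)+\log\Phi(\lambda)=\tau(x)+\log\Phi(1).$$
Consequently $\tau(x)=\alpha\log x+\mathrm{const}$ and $\Phi(\lambda)=\Phi(1)\lambda^\alpha$ for some $\alpha>0$. All assertions follow. $\square$

## 5. Main result: heavy tails.

Let $\alpha^*\in[0,2]$ be the infimum of the numbers $\delta$ for which there are $C,x_0$ with
$$\Psi(x)\le CK^\delta\Psi(Kx),\qquad K\ge1,\ x\ge x_0.\tag{5.1}$$

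**Theorem 5.1.** *If $\alpha^*>0$, then $\xi$ is attracted to a stable law, and $Y$ is as stated in Theorem 1.2.*

The main step is the following.

**Proposition 5.2.** *For every regular limit point, $\kappa=0$, $X$ is stable, and $Y$ has form A, B or C with $Z$ of the type of $X_1$.*

By Proposition 3.3 we may assume that $R$ is finite. Then $F_t$ has the jointly continuous density
$$f_t(x)=\mathbf E[q_t(x-V_t);\,|V_t|<\infty].$$
Write $\gamma^{-1}(y)$ for a point $x$ with $\gamma(x-)\le y\le\gamma(x+)$. Continuity of $F_t$ gives
$$H(B_ty)=F_t(\gamma^{-1}(y)).\tag{5.2}$$

**Lemma 5.3.** *Suppose that on some interval of values of $t$, $f_t(x_0)>0$ and $F_t(x_0)$ is not constant. Then $0<\gamma'(x_0)<\infty$.*

**Proof.** The points $z_t=B_t\gamma(x_0)$ fill an interval on which $H$ is not constant. Choose $t$ for which $H'(z_t)$ exists and is finite. If this derivative is positive, (2.6) gives $\gamma'(x_0)=b(t)f_t(x_0)/H'(z_t)$.

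If it is zero, the difference quotients of $\gamma$ at $x_0$ tend to infinity. Then $\gamma^{-1}$ has derivative zero at $\gamma(x_0)$. By (5.2), $H'(z_t)=0$ for *every* $t$ in the interval, which is a contradiction. $\square$

**Lemma 5.4.** *If $\kappa>0$ and $\gamma(0)$ is finite, there is a bounded interval $I$ such that, for every $x>0$,*
$$\big(F_t(x)-F_t(-x)\big)/m_t(I)\to0\qquad(t\to\infty).$$

**Proof.** The numerator is at most $Q(X_t;2x)\,\mathbf P(|V_t|<\infty)$, and $Q(X_t;2x)\to0$.

If $\kappa_+\kappa_->0$, then $I=[\gamma(-\infty),\gamma(+\infty)]$ is bounded, and $m_t(I)=\mathbf P(|V_t|<\infty)$.

Otherwise we may assume $\kappa_-=0$, so that $\mathbf P(|V_t|<\infty)=e^{-\kappa t}$. By (2.5), $y_1=\limsup A_{s_k}g(2c_kw_k)$ is finite, and the interval $I=[\gamma(0)-1,y_1+1]$ satisfies $m_t(I)\ge\frac12\kappa te^{-\kappa t}$. $\square$

**Proof of Proposition 5.2.** Let $\mathcal T=\{t:f_t(0)>0\}$. If $X$ is not monotone, then $\mathcal T=(0,\infty)$ by (F2). If $X$ is increasing with drift $d\ge0$, then $t\in\mathcal T$ exactly when some $\omega_j$ charges $(-\infty,-dt)$. Thus $\mathcal T$ is empty or an interval starting at $0$. For monotone $X$ it is empty unless $\kappa_+\kappa_->0$.

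**Case 1: $F_t(0)$ is not constant on $\mathcal T$.**

*Small times.* Choose a compact interval in $\mathcal T$ on which $F_t(0)$ is not constant. Lemma 5.3 applies at every $x_0$ near $0$. By (5.2), $H$ is differentiable near the corresponding points $B_t\gamma(0)$, and
$$f_t(x)=H'(B_t\gamma(x))\,\gamma'(x)/b(t).$$
A derivative has a point of continuity in every interval. Choosing $t$ accordingly, we see that $\gamma'$ is continuous at $0$. Shift $Y$ so that $\gamma(0)=0$.

As $t\downarrow0$ we have $X_t+V_t\to0$ in probability, so $a(t),b(t)\to0$. Hence (2.6) gives
$$\gamma'(0)\,\frac{X_t-\gamma^{-1}(a(t))}{b(t)}\Rightarrow Y.$$
By convergence of types, $Y$ is stable and $b(2t)/b(t)\to2^{1/\alpha}$. In particular $b(t)=O(t^{1/3})$.

If the left tail of $Y$ is light, it follows that $F_t(-1)=o(t)$, and so $\kappa_-=0$. The same holds on the right. Thus, if either tail is light, $X$ is not monotone and $f_t=e^{-\kappa t}q_t$. In that situation (F3) applies to the increments of $F_t$.

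Next, $Y$ has support $\mathbb R$. Indeed, if it were bounded below, then $F_t(-1)=0$ for small $t$. So $X$ would have bounded variation and negative drift. By Lemma 3.2, $\log(Y-l)$ would be stable, which is impossible since its right tail is exponential. Reflection excludes an upper bound.

*Large times.* Lemma 2.2(b) now gives $|a(t)|+b(t)\to\infty$. Let $h$ be the density of $Y$. We claim that along some sequence of integers $t\to\infty$,
$$h(B_ty)/h(B_t0)\to e^{\lambda y}\quad\text{locally uniformly on }\mathbb R,\tag{5.3}$$
with $\lambda$ finite.

If $B_t0=-a(t)/b(t)$ is bounded along a subsequence, then $b(t)\to\infty$ along it, and (5.3) holds with $\lambda=0$. Otherwise we may assume $B_t0\to-\infty$, by reflection. Then $|a(t)|\to\infty$, so $B_ty\sim B_t0$. For a heavy left tail this again gives $\lambda=0$.

For a light left tail, let $\lambda=\lim\varphi'(|B_t0|)/b(t)\in[0,\infty]$ along a subsequence. If $\lambda$ is finite, (5.3) follows from $\varphi''/\varphi'^2\to0$. If $\lambda=\infty$, convexity of $\varphi$ gives $m_t(I)/m_t(I')\to0$ for disjoint compact intervals $I<I'<0$. This contradicts (F3), and the claim is proved.

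By (5.3), any two bounded nondegenerate intervals have comparable $m_t$-masses along the sequence. Lemma 5.4 therefore gives $\kappa=0$, so $X$ is not monotone. Comparing (5.3) with (F3), we obtain
$$\int_0^{\gamma(x)}e^{\lambda y}dy=C\int_0^xe^{\lambda'u}du,\qquad x\in\mathbb R.$$
Since $F_1=H\circ\gamma$ and $0<H<1$, we have $\gamma(\pm\infty)=\pm\infty$. The last identity then forces $\gamma$ to be linear. Thus $X_1$ has the type of the stable variable $Y$. This is form A if $\alpha\ge1$, and form B if $\alpha<1$.

**Case 2: $\mathcal T\ne\emptyset$ and $F_t(0)=u$ is constant on $\mathcal T$.**

Here $0<u<1$. Letting $t\downarrow0$ shows that $X$ is not monotone, so $\mathcal T=(0,\infty)$.

For every $t$, the points $B_t\gamma(0\pm)$ are the endpoints of $H^{-1}\{u\}$. They coincide, since otherwise every $B_t$ would be the identity. We may therefore assume $\gamma(0\pm)=0$ and $B_ty=y/b(t)$, with $b$ not constant.

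Put $G=H-u$. By (5.2),
$$G(y/b(t))/G(y)\to f_t(0)/f_1(0)\qquad(y\to0).$$
The values $b(t)$ fill an interval. By the characterization theorem for regular variation [2, Theorem 1.4.1], $|G|$ varies regularly at $0+$ and at $0-$, with a common index $\varrho\ge0$, and $f_t(0)=f_1(0)b(t)^{-\varrho}$. Since $f_t(0)\to0$, we have $\varrho>0$ and $b(t)\to\infty$. Hence
$$G(y/b(t))/G(y'/b(t))\to(y/y')^\varrho\qquad(t\to\infty,\ yy'>0).\tag{5.4}$$

Together with Lemma 5.4, this gives $\kappa=0$. By (F3) and (5.4), on each half-line $|\gamma(x)|^\varrho$ is proportional to $|\int_0^xe^{\lambda'v}dv|$.

The function $\gamma$ is unbounded above, since $H(\gamma(+\infty)/b(t))=1$ and $b(t)\to\infty$. Likewise it is unbounded below. Hence $\lambda'=0$ and $\gamma(\pm x)=\pm c_\pm x^{1/\varrho}$ for $x>0$. It follows that $F_t(x)=F_1(x/b(t)^\varrho)$. Thus $X$ is strictly stable and $Y$ has form B.

**Case 3: $\mathcal T=\emptyset$.**

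After reflection, $X$ is increasing with drift $d\ge0$, and $V_t$ has no finite negative values. We show that $\kappa_-=0$ and $d=0$. Proposition 4.2 then completes the proof.

Suppose $\kappa_->0$. Put $y_0=\gamma(0+)$ and $z_t=B_ty_0$. Then $H(z_t)=\mathbf P(V_t=-\infty)$ lies in $(0,1)$ and tends to $0$ as $t\downarrow0$. For $t'<t$,
$$F_t(x)-F_t(0)\le\mathbf P(X_{t-t'}\le x)\,\mathbf P(X_{t'}\le x)\le o(1)\,\big(F_{t'}(x)-F_{t'}(0)\big)\qquad(x\downarrow0).$$
Choose $t'<t$ with $H'(z_{t'})$ finite. By (5.2), the right derivative of $H$ at $z_t$ is zero. This holds for every $t$, so the continuous function $H$ is constant on the range of $z_t$, a contradiction. Thus $\kappa_-=0$, and $F_t(x)=e^{-\kappa t}\mathbf P(X_t\le x)$.

Suppose $d>0$. For $x>0$, $F_t(x)$ lies in $(0,1)$ when $t<x/d$ and vanishes afterwards. So $l$ is finite. By Lemma 3.2 we may take $Y=e^Z$, with $Z$ stable of index at least $1$.

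Lemma 5.3, used with $t<1$, gives $0<\gamma'(d)<\infty$. Hence (2.6) at $t=1$ yields (3.3) for $X_1^0=X_1-d$. Therefore $1-H$ is slowly varying.

Fix $0<x_0<x<x'$. For small $t$ we have $a(t)\le\gamma(x_0)<\gamma(x)$, so $B_t\gamma(x')/B_t\gamma(x)$ stays bounded. Slow variation gives $1-F_t(x)\sim1-F_t(x')$ as $t\downarrow0$. But $(1-F_t(x))/t\to\nu(x,\infty)+\kappa$ at continuity points, and this limit is not constant in $x$. Thus $d=0$. $\square$

**Proof of Theorem 5.1.** *A regular limit point exists.* Put $\eta=\alpha^*/4$. Choose $\delta,\delta'$ with
$$\alpha^*/2<\delta<\alpha^*<\delta'<\delta(1+\eta).$$
Since (5.1) fails for $\delta$, there are $x_k\to\infty$ and $x_k'>x_k$ with $(x_k')^\delta\Psi(x_k')=o(x_k^\delta\Psi(x_k))$. Let $c_k$ minimize $x^\delta\Psi(x)$ on $[x_k,x_k']$. Then $c_k/x_k\to\infty$, because $x^2\Psi(x)$ increases.

A corresponding limit point satisfies $x^{-\delta}\le\Psi_\pi(x)\le Cx^{-\delta'}$ for $x\le1$. Taking $x'=x^{1+\eta}$ in (2.4), we get $D(x)\ge x^{2\eta-\delta}$ for small $x$. So this limit point is regular.

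*There are only finitely many regular limit points.* By Proposition 5.2, each is determined by the type of a stable variable $Z$ that represents $Y$ in one of the three forms.

- In form A this type is unique, as in Lemma 3.1.
- In form B, either $Z$ has the type of $Y$, or the image of $0$ is the only point where the density of $Y$ fails to be continuous and positive. The behaviour of $H$ at that point then determines $\theta$ and $c$.
- In form C, $\log|Z|$ has the type of one of $\pm Y$, $\pm\log(Y-l)$, $\pm\log(r-Y)$. By (F4), the two tails of this type determine $\alpha$.

*Convergence.* Let $\pi^*$ be a regular limit point, stable of index $\alpha$. Suppose that $\pi_x$ does not converge to it. In a metric for weak convergence, choose a closed ball around $\pi^*$ so small that:

- $\pi_x$ lies outside the ball for arbitrarily large $x$;
- the ball contains no other regular limit point;
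- $\Psi_\pi(1/2)\ge2^{\alpha/2}$ throughout the ball.

Take $c_k'\to\infty$ with $\pi_{c_k'}\to\pi^*$. Let $c_k>c_k'$ be the first value of $x$ at which $\pi_x$ reaches the bounding sphere. Since $\pi^*$ is invariant under rescaling, $c_k/c_k'\to\infty$.

A limit $\pi$ of $\pi_{c_k}$ therefore satisfies $\Psi_\pi(x/2)\ge2^{\alpha/2}\Psi_\pi(x)$ for all $x\le1$. By (2.4) it is regular. Yet it lies on the sphere, a contradiction.

Thus $\pi_x\to\pi^*$. So $S(n)/x(n)-nM(x(n))$ converges to a stable law. By the proof of Lemma 2.1, the same holds with $S_n$ in place of $S(n)$. $\square$

## 6. Main result: superheavy tails.

**Theorem 6.1.** *If $\alpha^*=0$, then (1.1) holds.*

**Proof.** Now (5.1) holds for every $\delta>0$. With $\delta=1/2$ it gives, for large $x$,
$$\mathbf E\min(|\xi|,x)\le Cx\Psi(x),\qquad\mathbf P(|S(s)|>x)\le Cs\Psi(x).\tag{6.1}$$
Hence, for every limit point, $R$ is finite, $\sigma=0$, and $X$ has bounded variation and no drift.

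*Step 1: the norming changes at most polynomially.* Let $s\to\infty$ and $s'/s\to1$. For each fixed $L$, (6.1) shows that $|S(s')-S(s)|\le x(s/L)$ with probability tending to one. By (2.2) and convergence of types,
$$A_{s'}A_s^{-1}\to\mathrm{id}.\tag{6.2}$$
Iterating, we see that the slope of $A_{ts}A_s^{-1}$ lies between $t^{-C}$ and $t^C$ for all $t\ge2$ and all large $s$.

By (6.2) and a diagonal argument, continuous maps $B_t$ exist for every limit point. The maps $B_{2t}B_t^{-1}$ stay in a compact set of increasing affine maps, and $b(t+1)/b(t)\to1$ as $t\to\infty$.

*Step 2: concentration decays faster than every power.* We claim that for every $N$,
$$\limsup_{s\to\infty}Q(S(ts);x(s))=O(t^{-N})\qquad(t\to\infty).\tag{6.3}$$
Fix an integer $J$ and put $x_j=x(t^{j/(4J)}s)$ for $0\le j\le2J$. By (5.1), $x_{j+1}/x_j\ge t^J$ for large $t$ and $s$.

For even $j<2J$, write $S(ts)=U+V$, where $U$ is the sum of the jumps of modulus at most $x_{j+1}$. By (F1) and Chebyshev's inequality,
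$$Q(U;x_j)\le Ct^{-1/4},\qquad\mathbf P(|U-\mathbf EU|>x_{j+2})\le t^{1-2J}.$$
Independence of $U$ and $V$ gives
$$Q(S(ts);x_j)\le t^{1-2J}+Ct^{-1/4}Q(V;3x_{j+2}),\qquad Q(V;3x_{j+2})\le10\,Q(S(ts);x_{j+2}).$$
After $J$ iterations we obtain the bound $C_Jt^{-J/4}$. This proves (6.3).

*Step 3: $\mathbf P(S(s)>0)$ converges.* Suppose $\mathbf P(S(s_k)\le0)\to u\in(0,1)$ along some $s_k\to\infty$. We may assume $A_{s_k}g(0)\to z$, where $H(z)=u$.

Put $x_k=x(Ls_k/t)$, with $L$ fixed so large that (6.1) gives $\mathbf P(|S(s_k/t)|\le x_k)\ge1/2$. The interval $A_{s_k/t}[g(-x_k),g(x_k)]$ then has length at least $c$.

By Step 1, the interval $A_{s_k}[g(-x_k),g(x_k)]$ has length at least $ct^{-C}$. It contains $A_{s_k}g(0)$. By Step 2, its $H$-mass is $O(t^{-N})+o(1)$ for every $N$.

Thus $z$ lies in arbitrarily short intervals whose ratio of $H$-mass to length tends to zero. So the quantile function $H^{-1}$ has no finite derivative at $u$. By Lebesgue's theorem, such $u$ form a null set.

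The set of subsequential limits of the continuous function $s\mapsto\mathbf P(S(s)\le0)$ is an interval. It must therefore be a single point, and
$$\mathbf P(S(s)>0)\to p\in[0,1].\tag{6.4}$$

*Step 4: the support of $m_t$ increases with $t$.* Let $m_{t'}(I)>0$ for an interval $I$, and let $t>t'$. Split $I$ into three consecutive intervals of positive $m_{t'}$-mass. By (2.2), the preimages of the two outer ones under $A_{s_k}g$ have length at least $x_k=x(s_k/L)$, for some fixed $L$.

It suffices to bound $\mathbf P(|S((t-t')s_k)|<x_k)$ from below. For fixed $\epsilon$, the probability that no jump exceeds $\epsilon x_k$ in modulus is bounded below. By (6.1) and (5.1), the other jumps have expected total modulus at most $CtL\sqrt\epsilon\,x_k$. Taking $\epsilon$ small gives $m_t(I)>0$.

*Step 5: every limit point has $\nu=0$.* Suppose that $\nu\ne0$ for some limit point, and put
$$P_t(x)=\lim\mathbf P(0<S(ts_k)\le c_kx).$$
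We shall show that, after reflection if necessary, for all large $x$,
$$P_t(x)=\widetilde H(\tau(x)-\beta(t)),\qquad-\log P_t(x)\sim\Lambda t\quad(t\to\infty).\tag{6.5}$$
Here $\widetilde H$ is nondecreasing and $\Lambda\in(0,\infty)$ does not depend on $x$. The function $\tau$ is nondecreasing and not eventually constant. The function $\beta$ is continuous, tends to infinity, and satisfies $\beta(2t)-\beta(t)\le C$.

This will be a contradiction. Indeed, put $\ell(v)=-\log\widetilde H(-v)$. Comparing two values of $x$ gives $\ell(v+z)\sim\ell(v)$ for some $z>0$, and hence for every $z>0$. Then $-\log P_{2t}(x)\le(1+o(1))\Lambda t$, contrary to (6.5).

*(a) Let $p=1$*; the case $p=0$ follows by reflection. Then $\kappa_-=0$ and $X$ is a subordinator. Its Lévy measure is finite, since otherwise Proposition 4.2 would give $\Psi_\pi(x)=x^{-\alpha}$, contrary to $\alpha^*=0$.

The laws $m_t$ increase stochastically, and by Step 4 their supports increase. So the $B_t$ fix $l$. Lemma 4.1 and Step 1 give the first part of (6.5).

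The second part holds with $\Lambda=\kappa+\nu(\mathbb R)$. For the upper bound on $P_t(x)$, use Chernoff's inequality with a large parameter. For the lower bound, prescribe exactly one jump.

*(b) Let $0<p<1$.* For any limit point, $H(B_t\gamma(0))=1-p$ for all $t$. Let $I_0=H^{-1}\{1-p\}$. Then $B_t^{-1}I_0$ is the maximal $m_t$-null interval containing $\gamma(0)$. By Step 4, it lies in $I_0$ for $t\ge1$.

If $I_0$ were nondegenerate, this would give $b(t)\le1$. A small neighbourhood of $I_0$ would then have $m_t$-mass bounded below, contrary to Lemma 2.2(b). So we may take $I_0=\{0\}$ and $B_ty=y/b(t)$. Lemma 2.2(b) gives $b(t)\to\infty$. With $G=H-(1-p)$, which is positive on $(0,\infty)$,
$$P_t(x)=G(\gamma(x)/b(t)).\tag{6.6}$$

*No limit point has $\nu$ charging both half-lines.* Otherwise the support of $X_1$ is unbounded in both directions and has bounded gaps. Choose large $x<x'$ with $0<\gamma(x)<\gamma(x')<\infty$. Then
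$$\inf_{0\le w\le x'}\mathbf P(0<w+X_1<x)>0,$$
so $P_{t+1}(x)\ge cP_t(x')$. Since $b(t+1)\sim b(t)$, (6.6) yields $G(\rho y)\le CG(y)$ for some $\rho>1$ and all small $y>0$. Hence $G(y)\ge y^C$ for small $y$. By Step 1, $P_t(x)\ge t^{-C}$ for large $t$, contrary to (6.3).

*Large jumps do not cancel.* Fix $K$ and put $p_i^\pm=\mathbf P(2^i/K\le\pm\xi\le2^{i+1}K)$. By the preceding paragraph, $\min(p_i^+,p_i^-)=o(\Psi(2^i))$. Consider pairs of large jumps up to time $ts_k$ that have opposite signs and moduli within a factor $K$. Their expected number is at most
$$(ts_k)^2\sum_{2^{i+1}>L_kc_k}p_i^+p_i^-\le(ts_k)^2\,o(\Psi(c_k))\,C_KT(c_k)\to0.$$
Therefore $\omega_j(\mathbb R)=0$ for $j\ge1$.

Return to the limit point with $\nu\ne0$. After reflection, $X$ is a subordinator. If $\nu$ were infinite, we would have $p\ge e^{-\kappa t}$ for every $t$, contrary to $p<1$. So $\nu$ is finite, and
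$$e^{-\kappa t}\mathbf P(0<X_t<x)\le P_t(x)\le e^{-\kappa t}\mathbf P(X_t\le x).$$
As in (a), this gives the second part of (6.5). The first part is (6.6), with $\tau=\log\gamma$ and $\beta=\log b$. Step 5 is proved.

*Step 6: conclusion.* All limit points are concentrated on $\{\pm\infty\}$. Hence $T\sim\Psi$, and $T$ is slowly varying.

By Darling's theorem [4] applied to $|\xi|$, the sum $S(s)$ has the sign of its largest jump with probability tending to one. Ties are negligible, since $T(x-)\sim T(x)$. So (6.4) says that
$$s\,\mathbf E\big[e^{-sT(\xi)};\,\xi>0\big]\to p.$$
Karamata's Tauberian theorem [2, Section 1.7] turns this into $\mathbf P(\xi>0,\ T(\xi)\le v)=(p+o(1))v$ as $v\downarrow0$. Thus $T_+(x)\le(p+o(1))T(x)$. By reflection, $T_-(x)\le(1-p+o(1))T(x)$. Since $T_++T_-=T$, (1.1) follows. $\square$

## 7. End of the proofs. Examples.

**Proof of Theorem 1.1.** For sufficiency, take $g(x)=x$ in case (i) and $g=g_0$ in case (ii). For necessity, a finite variance gives (i) at once. If the variance is infinite, apply Theorem 5.1 or Theorem 6.1. $\square$

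**Proof of Theorem 1.2.** By Theorem 5.1, only finite variance and case (ii) remain.

Suppose the variance is finite and $\mathbf E\xi\ne0$. Put $\gamma(x)=\lim A_ng(n\mathbf E\xi+x\sqrt n)$ along a subsequence. Comparing the times $n$ and $n+[v\sqrt n/\mathbf E\xi]$ gives (3.2) with normal $F$. Hence (3.1) holds, and $Y$ has form A.

In the other cases there is a nondecreasing $g_1$ with $g_1(S_n)/n\Rightarrow Z_1$. If the variance is finite and the mean is zero, take $g_1(x)=x|x|$, so that $Z_1=Z|Z|$ with $Z$ normal. In case (ii), take $g_1=g_0$ and $Z_1=Z_0$.

Put $\gamma(z)=H^{-1}(\mathbf P(Z_1\le z))$. Evaluate the distribution functions of $S_n$ and $S_{[tn]}$ at quantiles of $S_n$. As in Lemma 2.2(a), this gives increasing affine maps $B_t$ with $\gamma(z/t)=B_t\gamma(z)$, for all but countably many $z$ inside the support of $Z_1$.

On each half-line this is (3.1) in the variable $\pm\log|z|$. If $Z_1$ has constant sign, we obtain form C. Otherwise both values $\gamma(0\pm)$ are finite fixed points of the $B_t$. They must coincide, and we obtain form B.

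It remains to realize all these laws. For forms B and C, apply the indicated map to $S_n$ with strictly stable summands, or to $g_0(S_n)$ under (1.1). In form C, modify the map near $0$ and on the unused half-line so that it is finite and monotone.

For form A, take $\xi$ attracted to $Z$ with $\mathbf E\xi=1$. Such a $\xi$ exists also when $\alpha=1$: use tails of order $1/(x\log^2x)$. Then $(S_n-u_n)/v(n)\Rightarrow Z$, where $u_n\sim n$ and $v$ is continuous and regularly varying. Put
$$\tau(x)=\int_1^{\max(x,1)}\frac{du}{v(u)}.$$
Since $S_n/n\to1$, we have $\tau(S_n)-\tau(u_n)\Rightarrow Z$. Thus $g=e_\theta\circ\tau$ gives the limit $e_\theta(Z)$. $\square$

**Proof of Corollary 1.3.** If $Z$ is not normal, each variable in Theorem 1.2 is either bounded on one side or has a tail that decays no faster than exponentially. So it is not normal. $\square$

**Example 7.1.** In the St. Petersburg game, $\mathbf P(\xi=2^j)=2^{-j}$ for $j\ge1$. Neither (i) nor (ii) holds. The total gain therefore has no continuous limit law in any fixed monotone scale.

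**Example 7.2.** Let $T(x)=1/\log x$ for large $x$, and let $T_+/T$ have no limit. Then $|S_n|$ satisfies Darling's theorem, but $S_n$ satisfies no limit theorem of the form (1.3).

## 8. Concluding remarks.

**A. Uniform tail estimates for superheavy tails.** Assume (1.1), and let $b(n)$ be any positive sequence. For fixed $n$, we have $\mathbf P(|S_n|>xb(n))\sim nT(x)$ as $x\to\infty$. Therefore
$$\sup_n\mathbf P(|S_n|>xb(n))\big/T(x)\to\infty.$$
In particular, the upper bound stated in [8, (6.3a)] cannot hold for any linear norming.

In the scale $g_0$, by contrast, the uniform tail is asymptotically that of one summand:
$$\sup_n\mathbf P\big(|g_0(S_n)|>nx\big)\sim1/x\qquad(x\to\infty).$$
The lower bound follows from (1.2). The upper bound follows from
$$\mathbf P(|S_n|\ge y)\le n\,\mathbf E\min(1,|\xi|/y)=(1+o(1))\,nT(y),$$
where the term $o(1)$ tends to zero as $y\to\infty$ and does not depend on $n$.

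**B. The requirements in (1.3) cannot be dropped.**

- If atoms were allowed, $g(x)=\operatorname{sign}x$ would give a nondegenerate limit for every symmetric $\xi$.
- If $g$ need not be monotone, the fractional part would give a uniform limit for every $\xi$ with a density.
- If $g$ could depend on $n$, the distribution function of $S_n$ would give a uniform limit for every $\xi$.

We do not classify limit laws that have both an atomic and a continuous part.
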